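\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\NN}{\mathbf{N}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\CFP}{\mathrm{CFP}}
\newcommand{\BT}{\mathbf{BT}}
\newcommand{\Amb}{\mathbf{Amb}}
\newcommand{\Left}{\mathbf{Left}}
\newcommand{\Right}{\mathbf{Right}}
\newcommand{\Set}{{\downdownarrows}}
\newcommand{\Opt}{\mathbf{Opt}}
\newcommand{\run}{\mathbf{run}}
\newcommand{\eqdef}{\stackrel{\mathrm{Def}}{=}}
\DeclareMathOperator{\osc}{osc}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\solve}{\mathrm{solve}}
\newcommand{\sign}{\mathrm{sign}}

\title{Instance-optimal concurrent linear algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many threads a program of Concurrent Fixed Point Logic needs
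in order to be instance optimal, that is, to terminate whenever the available
approximations of its real inputs determine the result with a fixed number of
bits to spare. Inputs lie in $[-1,1]$ and errors are absolute. Computing $k$
columns of the inverse of a non-singular $n\times n$ matrix needs exactly
$n-k+1$ threads, and solving a linear system needs exactly $n$. In particular,
full inversion needs no concurrency. The upper bounds use $O(\log n)$ spare
bits, and the lower bounds hold for any fixed number. For total computable
functions we characterize the number of threads geometrically and show that an
optimal program can always be extracted from a proof. For continuous
semialgebraic functions this number is computable.
\end{abstract}

\section{Introduction}

Program extraction turns a constructive proof into a program together with a
certificate of its correctness. In exact real number computation, correctness
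is only part of what one wants to know. A real input is itself a program, which
delivers approximations on request, and one unnecessary request may cost more
than all the rest of the computation.

Berger, Seisenberger, Spreen and Tsuiki~\cite{BSST} proposed concurrency as a
remedy. They extended Concurrent Fixed Point Logic ($\CFP$)~\cite{CFP} from two
threads to any finite number, and extracted a matrix inversion program in which
up to $n$ threads race for a pivot. Their evidence for a gain in efficiency is
a comparison with particular sequential pivot searches. This leaves two
questions open. Can a race achieve something that \emph{no} sequential program
achieves? If so, how many threads does it take?

We answer both questions with respect to the demands that a program makes on
its inputs. Suppose that each input is available only up to some precision,
unknown to the program, and that requests beyond it never return. Call a
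program \emph{optimal} if it terminates whenever the available approximations
determine the result with a fixed number of bits to spare. For example, $x+y$
has an optimal sequential program, since both summands are always needed. The
product $xy$ needs two threads, since near $(0,0)$ a precise value of either
factor will do and one cannot know which of them is available.

For inputs in $[-1,1]$ and absolute output error, we obtain the following exact
numbers of threads for $n\times n$ matrices.
\begin{center}
\begin{tabular}{lcl}
the inverse & $1$ & Theorem~\ref{thm-inv}\\
the solution of $Aw=b$ & $n$ & Theorem~\ref{thm-solve}\\
the determinant, or its sign & $n$ & Theorem~\ref{thm-solve}\\
$k$ columns of the inverse & $n-k+1$ & Theorem~\ref{thm-cols}
\end{tabular}
\end{center}
Thus the $n$-threaded races of~\cite{BSST} are indispensable in linear algebra,
although not for the problem for which they were introduced. Our programs for
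inversion and for linear systems need only $O(\log n)$ spare bits. Apart from
the time spent waiting for inputs, they run in time polynomial in the
dimension, the output precision and $|\log|\det A||$.

Optimality can be expressed by a formula of $\CFP$, so it can be obtained by
program extraction. For total computable functions we show that $\CFP$, with
true axioms that have no computational content, is complete for these formulas,
and that the number of threads is determined by the oscillation of the function
on coordinate slices of boxes. For a continuous semialgebraic function, this
number and an optimal program can be computed from a defining formula
(Theorem~\ref{thm-char}).

Several ingredients have a history. Escard\'o, Hofmann and
Streicher~\cite{EHS} showed that even addition is inherently parallel on the
interval domain. The spare bits remove that obstruction, and our results
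measure the parallelism that remains. Instance optimality is due to Fagin,
Lotem and Naor~\cite{FLN}. We take the idea of a witness set from computation
under uncertainty~\cite{BHKR,EHL}; a witness set with one element is a
sequentiality index in the sense of Kahn and Plotkin~\cite{KP}. The
distribution of precision over a given expression is studied
in~\cite{YD,vdH}. Hyun, Thies and Ziegler~\cite{HTZ} compare the working
precision of an algorithm with the modulus of continuity of its problem. Here
the comparison is made for each input separately, and against all algorithms.
Our polynomial time solver uses the exchange method of Brown, Laddha, Pittu,
Singh and Tetali~\cite{BLPST}. Related cycle products occur in Rump's work on
the componentwise distance to singularity~\cite{Rump}.

Sect.~\ref{sec-cfp} recalls $\CFP$, and Sect.~\ref{sec-opt} specifies optimal
programs in it. Sect.~\ref{sec-conc} relates threads to witness sets and
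characterizes the number of threads for total functions.
Sect.~\ref{sec-inv} treats matrix inversion, and Sect.~\ref{sec-sys} treats
linear systems and columns of the inverse.

\section{Concurrent fixed point logic}
\label{sec-cfp}

We collect what we need from~\cite{BSST,IFP,CFP}. \emph{Programs} are terms of
a lazy $\lambda$-calculus with recursion, strict application $M{\downarrow}M'$,
case analysis and the constructors $\mathbf{Nil}$, $\Left$, $\Right$,
$\mathbf{Pair}$, $\Amb$. They denote elements of a Scott domain with order
$\sqsubseteq$ and least element $\bot$. A realizer of $\NN(\ell)$ is the
numeral for $\ell$, and a realizer of $\QQ(q)$ is a finite constructor tree
without $\bot$ that codes the rational $q$. Quantifiers are \emph{uniform}: a
realizer of $\forall x\,\varphi$ must realize $\varphi$ for every $x$, without
being given $x$.

For a non-computational formula $\psi$, an element $a$ realizes the
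\emph{restriction} $\varphi|_\psi$ if $\psi$ implies $a\ne\bot$, and $a\ne\bot$
implies that $a$ realizes $\varphi$. A realizer of $\Set_t(\varphi)$ is a
\emph{race} $\Amb(a_1,\dots,a_j)$, $j\le t$, in which some $a_i$ is defined and
all defined $a_i$ realize $\varphi$. Races are iterated by the inductive
definition
\[
\Set_t^*(\varphi)\ \stackrel{\mu}{=}\ \Set_t(\varphi\lor\Set_t^*(\varphi)).
\]
Hence every sequence of winners in a realizer of $\Set_t^*(\varphi)$ is finite
and ends with some $\Left(b)$ such that $b$ realizes $\varphi$.

We use the following rules. Their strictness side conditions hold in all our
applications.
\begin{itemize}
\item[(R1)] From $\varphi|_\psi$ and $\psi$ infer $\varphi$.
\item[(R2)] From $\varphi|_\psi$ and $\varphi\to\varphi'$ infer
$\varphi'|_\psi$.
\item[(R3)] From $\neg\neg\bigvee_{i\le t}\psi_i$ and
$\bigwedge_{i\le t}\varphi|_{\psi_i}$ infer $\Set_t(\varphi)$.
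\item[(R4)] From $\varphi$ infer $\Set_t^*(\varphi)$.
\item[(R5)] From $\Set_t(\varphi)$ and $\varphi\to\Set_t^*(\varphi')$ infer
$\Set_t^*(\varphi')$.
\end{itemize}
The generalized Brouwer's thesis $\BT$ yields Markov's principle and
\emph{Archimedean Induction}, which infers $\forall z\ne0\,P(z)$ from
$\forall z\ne0\,((|z|\le1\to P(2z))\to P(z))$.

As in~\cite{BSST}, true admissible Harrop formulas may serve as axioms. These
have no computational content. They include the formulas without disjunction,
restriction, concurrency or free predicate variables, and they are closed under
negation and under universal quantification over $\NN$ and $\QQ$.
\emph{Provable} will mean provable from such axioms, in a language with symbols
for the function under consideration and its domain. By the Soundness Theorem,
every provable formula is realized by a program.

Weak head reduction is deterministic and preserves denotations, and a closed
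program that does not denote $\bot$ has a weak head normal
form~\cite[Lemma~3.1]{CFP}. This reduction treats $\Amb$ as an ordinary
constructor, so its arity plays no role. The following consequence is standard
(cf.~\cite{Plotkin}).

\begin{lemma}\label{lem-seq}
Let $M$ be a program with free variables among $z_1,\dots,z_N$ such that
$M[\bot,\dots,\bot]$ denotes $\bot$. Then there is an $i$ such that
$M[M_1,\dots,M_N]$ denotes $\bot$ for all closed programs $M_1,\dots,M_N$ with
$M_i=\bot$.
\end{lemma}
\begin{proof}
Reduce the open term $M$. Reduction steps are preserved by substitution, so no
weak head normal form is reached. If the reduction is infinite, all closed
instances diverge and any $i$ will do. Otherwise it stops with some $z_i$ in
evaluation position. This $i$ has the required property, because evaluation
contexts are strict.
\end{proof}

\section{Optimal programs}
\label{sec-opt}

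Let $I=[-1,1]$. For vectors and matrices, $\|\cdot\|$ is the largest absolute
value of an entry. The \emph{box} with centre $c$ and radii $d$ is
$B(c,d)=\{x\mid\forall i\,|x_i-c_i|\le d_i\}$. For a set $S$ of coordinates,
$d_S$ agrees with $d$ on $S$ and is $0$ elsewhere. Thus $B(x,d_S)$ is a slice
through $x$ in the directions $S$.

A \emph{problem} is a continuous function $f\colon\Omega\to\RR^{N'}$ on an open
set $\Omega\subseteq\RR^N$. Its \emph{inputs} are the points of
$\Omega\cap I^N$. Its \emph{oscillation} on a set $B$ is
\[
\osc_f B\ \eqdef\ \sup\{\|f(x)-f(x')\|\mid x,x'\in B\cap\Omega\}.
\]

A real number that is available up to precision $r\in(0,1]$ is described by
\[
\CC_r(x)\ \eqdef\ \forall\ell\in\NN\
\big((\exists q\in\QQ\ |x-q|\le2^{-\ell})\,|_{\,r\le2^{-\ell}}\big).
\]
A realizer answers every request at a \emph{level} $\ell$ with
$2^{-\ell}\ge r$. At higher levels it may diverge, but it never gives a wrong
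answer.

Output accuracies are always of the form $\varepsilon=2^{-p}$ with $p\in\NN$.
Fix a positive integer $\Lambda$, the \emph{margin}. We call $r\in(0,1]^N$
\emph{sufficient} for $(x,\varepsilon)$ if
\[
\osc_f B(x,\Lambda r)\le\varepsilon/\Lambda .
\]
So $\log_2\Lambda$ is the number of spare bits, in the inputs and in the
output. Sufficiency is a non-computational formula. Our specification is
\begin{multline*}
\Opt_{t,\Lambda}(f)\ \eqdef\
\forall p\in\NN\ \forall x\in\Omega\cap I^N\
\forall r\text{ sufficient for }(x,2^{-p})\\
\Big(\bigwedge_{i\le N}\CC_{r_i}(x_i)\ \to\
\Set_t^*\big(\exists y\in\QQ^{N'}\ \|y-f(x)\|\le2^{-p}\big)\Big).
\end{multline*}
The quantifier over $r$ is uniform, so the program is not told which
approximations are available. The \emph{thread number} $\theta(f)$ is the least
$t\ge1$ such that, for some $\Lambda$, a program realizes
$\Opt_{t,\Lambda}(f)$. The margin may depend on $f$, but not on $x$ or
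$\varepsilon$.

By continuity a sufficient $r$ always exists. Hence a program realizing
$\Opt_{t,\Lambda}(f)$ is, in particular, totally correct for inputs given by
fast Cauchy sequences.

\medskip
\emph{Remark.} The specification compares the program with every correct
algorithm for $f$, however concurrent or nondeterministic. Run such an
algorithm on approximations of $x$ whose errors are at most half the permitted
ones. Suppose that it reaches accuracy $\varepsilon'$ after receiving
approximations of $x_i$ only at levels $\le\ell_i$. The same run is then
possible for every $x'\in\Omega$ with $|x_i'-x_i|\le2^{-\ell_i-1}$ for all $i$.
Therefore
\begin{equation}\label{eq-any}
\osc_f B\big(x,(2^{-\ell_i-1})_i\big)\le2\varepsilon'.
\end{equation}
If $\varepsilon'\le\varepsilon/(2\Lambda)$, then the precisions
$r_i=2^{-\ell_i-1}/\Lambda$ are sufficient for $(x,\varepsilon)$.

\section{Concurrency}
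\label{sec-conc}

A \emph{state} is a triple $(\varepsilon,c,d)$, where $c\in I^N$ is rational
and $d_i=2^{-\ell_i}$ with $\ell_i\in\NN$. Its \emph{candidates} are the inputs
in $B(c,d)$. A set $S$ of coordinates is a \emph{witness set} of the state if,
for every candidate $x$ and every $r$ sufficient for $(x,\varepsilon)$, there
is an $i\in S$ with $r_i\le d_i/2$. In other words, a further approximation is
available for some member of $S$.

Call a point a \emph{pole} of $f$ if $f$ has oscillation at least $1$ on each
of its neighbourhoods.

\begin{lemma}\label{lem-crit}
Let $\lambda$ be a positive integer. Suppose that for every candidate $x$ the
slice $B(x,\lambda d_S)$ contains a pole or satisfies
$\osc_f B(x,\lambda d_S)\ge\varepsilon/\lambda$. Then $S$ is a witness set for
the margin $2\lambda$.
\end{lemma}
\begin{proof}
If $r_i>d_i/2$ for all $i\in S$, the slice lies in the interior of
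$B(x,2\lambda r)$. Hence $\osc_f B(x,2\lambda r)\ge\varepsilon/\lambda$, and
$r$ is not sufficient.
\end{proof}

\subsection{From witness sets to proofs}

A \emph{$t$-rule} for $f$ is a computable function on states with the following
properties.
\begin{itemize}
\item[(i)] It returns either a rational vector $y$ with
$\|y-f(x)\|\le\varepsilon$ for all candidates $x$, or a witness set $S$ with
$1\le|S|\le t$.
\item[(ii)] For every input $x$ and every $\varepsilon$ there is an
$\eta\in(0,1]$ such that, whenever a set $S$ is returned in a state
$(\varepsilon,c,d)$ with candidate $x$, all $i\in S$ satisfy $d_i\ge\eta$.
\end{itemize}
Condition (ii) prevents a fast but useless input from winning forever.

\begin{lemma}[$\BT$]\label{lem-upper}
If $f$ has a $t$-rule for the margin $\Lambda$, then $\Opt_{t,\Lambda}(f)$ is
provable. The extracted program holds at most $N\log_2(2/\eta)$ races before it
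returns its answer, and each thread in them waits for a single approximation.
\end{lemma}
\begin{proof}
The graph of the rule is Diophantine~\cite{Mat}, and polynomial equations
between natural numbers are provably decidable. The double negation of the
existence of a value in each state is a true admissible Harrop formula, so
Markov's principle proves that the rule is total. Properties (i) and (ii) are
also given by such formulas, if the witness property is written as
$\neg\bigwedge_{i\in S}r_i>d_i/2$.

Assume the premises of $\Opt_{t,\Lambda}(f)$, write its conclusion as
$\Set_t^*(\varphi)$, and take $\eta$ from (ii). Let $P(z)$ say that
$\Set_t^*(\varphi)$ holds, given a state $\sigma=(\varepsilon,c,d)$ with
candidate $x$ such that all $d_i\ge\eta/2$ and $z\prod_id_i=(\eta/2)^N$. We
prove $\forall z\ne0\,P(z)$ by Archimedean Induction. Given such a state we
have $0<z\le1$, so $P(2z)$ is available.

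If the rule returns a vector, apply (R4). Suppose that it returns $S$, and put
\[
\chi\ \eqdef\ \bigvee_{i\in S}\exists q\in\QQ\ |x_i-q|\le d_i/2 .
\]
For $i\in S$, the premise $\CC_{r_i}(x_i)$ and (R2) give
$\chi|_{r_i\le d_i/2}$. Since $S$ is a witness set, (R3) gives $\Set_t(\chi)$,
where we repeat an index if $|S|<t$. From $\chi$ we obtain a new state
$\sigma[i,q]$ by halving $d_i$ and replacing $c_i$ with the point of $I$
nearest to $q$. It still has $x$ as a candidate, and by (ii) its radii are at
least $\eta/2$. So $P(2z)$ gives $\chi\to\Set_t^*(\varphi)$, and (R5) completes
the induction.

An initial state with all $d_i=1$ exists by (R1). Each race halves one radius,
which gives the bound on their number.
\end{proof}

If $g_i$ realizes $\CC_{r_i}(x_i)$, the extracted loop is, after
simplification,
\[
\run(\sigma)=
\begin{cases}
\Amb(\Left(y)) &\text{if the rule returns }y,\\
\Amb\big((\lambda q.\,\Right(\run(\sigma[i,q]))){\downarrow}
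(g_i(\ell_i+1))\big)_{i\in S} &\text{if it returns }S.
\end{cases}
\]
Any implementation of the rule may be used here. Neither $r$ nor $\eta$ is ever
computed.

\medskip
\emph{Remark.} Suppose that the approximation of $x_i$ at level $\ell$ takes an
unknown time $\tau_i(\ell)$, that each thread has its own processor, and that
interrupted work on an approximation is later resumed. For every sufficient
$r$, each race contains a request with $2^{-\ell}\ge r_i$. So the total time
spent waiting for inputs is at most
\[
\min_{r\text{ sufficient}}\ \sum_i\ \sum_{2^{-\ell}\ge r_i}\tau_i(\ell).
\]
This is a general form of the observation in~\cite{BSST} that a race costs the
minimum of the times of its threads.

\subsection{From programs to witness sets}

The converse applies to all programs, including those whose threads perform
long searches over many inputs.

\begin{lemma}\label{lem-lower}
Suppose that a program realizes $\Opt_{t,\Lambda}(f)$ at the accuracy
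$\varepsilon$. Then every state $(\varepsilon,c,d)$ that has candidates $x,x'$
with $\|f(x)-f(x')\|>2\varepsilon$ has a witness set of size at most $t$.
\end{lemma}
\begin{proof}
Let $G_i[z_i]$ be a program that maps the numeral $\ell$ to $c_i$ if
$2^{-\ell}\ge d_i$, and to $z_i\,\ell$ otherwise. Let $M[z_1,\dots,z_N]$ be the
given program applied to the accuracy and to the $G_i[z_i]$, and let $a$ be the
denotation of $M[\bot,\dots,\bot]$.

Let $x$ be any candidate and $r$ sufficient for $(x,\varepsilon)$. There are
finite tables $M_i$ of rational numbers such that $G_i[M_i]$ realizes
$\CC_{r_i}(x_i)$. Whenever $r_i>d_i/2$ we can, and do, take $M_i=\bot$. Call
the denotation $a'$ of $M[M_1,\dots,M_N]$ a \emph{completion} for $x$ and $r$.
It satisfies $a\sqsubseteq a'$ and realizes the conclusion of the
specification for $x$. Every candidate has a completion.

We walk down $a$, choosing a defined thread in each race as long as there is
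one. At a thread $\Right(b)$ we continue with $b$, and at a thread $\Left(b)$
we stop. This is also a walk in every completion. Hence no other shapes occur
and the walk is finite. It ends at $\bot$, at a race $\Amb(\bot,\dots,\bot)$
with at most $t$ threads, or at some $\Left(b)$. In the last case $b$ lies
below the code of a rational vector. It must contain $\bot$, since otherwise it
would code one vector within $\varepsilon$ of $f(x)$ for all candidates $x$.

In each case we have at most $t$ positions at which $a$ is $\bot$, such that
every completion is defined at one of them. A position can be selected by
nested case analysis, so Lemma~\ref{lem-seq} assigns a coordinate to each. Let
$S$ consist of these coordinates. If some candidate had a sufficient $r$ with
$r_i>d_i/2$ for all $i\in S$, the corresponding completion would be $\bot$ at
all these positions. Hence $S$ is a witness set.
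\end{proof}

\subsection{Total functions}

\begin{theorem}[Completeness]\label{thm-char}
For a computable $f\colon\RR^N\to\RR^{N'}$ and $t\ge1$ the following are
equivalent.
\begin{itemize}
\item[(a)] $\Opt_{t,\Lambda}(f)$ is provable for some $\Lambda$.
\item[(b)] $\theta(f)\le t$.
\item[(c)] There is a $\lambda\ge1$ such that every box $B=B(c,d)\subseteq I^N$
with positive radii has a set $S$ of at most $t$ coordinates with
\[
\osc_f B\le\lambda\,\osc_f B(x,\lambda d_S)\quad\text{for all }x\in B.
\]
\end{itemize}
If $f$ is continuous and semialgebraic, then $\theta(f)$, a margin and an
optimal program with $\theta(f)$ threads can be computed from a first-order
definition of $f$ with rational coefficients.
\end{theorem}
\begin{proof}
(a) implies (b) by soundness.

Assume (b), with margin $\Lambda$, and let $W=\max(4,\osc_fI^N)$. Let $B$ be a
box as in (c). We may assume that $\omega=\osc_fB$ is positive. The largest
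$\varepsilon=2^{-p}$ with $2\varepsilon<\omega$ is at least $\omega/W$. There
is a state $(\varepsilon,c',d')$ with $B\subseteq B(c',d')$ and $d'\le2d$. By
Lemma~\ref{lem-lower} it has a witness set $S$ of size at most $t$. For
$x\in B$, no $r$ that agrees with $d'$ on $S$ is sufficient. Letting the other
radii tend to $0$ gives
$\osc_fB(x,\Lambda d'_S)\ge\varepsilon/\Lambda$. So (c) holds with
$\lambda=\Lambda W$.

Assume (c), where we may take $\lambda$ to be an integer. We define a rule. The
candidates of a state $(\varepsilon,c,d)$ form the box $B=B(c,d)\cap I^N$. The
numbers
\[
\omega=\osc_fB,\qquad \omega_J=\min_{x\in B}\osc_fB(x,\lambda d_J)
\]
are computable from the state. Verify one of $\omega<\varepsilon/2$ and
$\omega>\varepsilon/4$. In the first case return a rational vector within
$\varepsilon/2$ of $f(c)$. In the second, search for a set $J$ with $|J|\le t$
and $\omega_J>\varepsilon/(4\lambda)$, which exists by (c). From $\varepsilon$
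compute a rational $\eta\in(0,1]$ such that, on $[-1-\lambda,1+\lambda]^N$,
moving the argument by at most $\lambda\eta$ moves $f$ by at most
$\varepsilon/(16\lambda)$. Return $S=\{i\in J\mid d_i\ge\eta\}$. Then
$\omega_S>\varepsilon/(8\lambda)$. Hence $S$ is nonempty, and it is a witness
set for the margin $16\lambda$ by Lemma~\ref{lem-crit}. Condition (ii) holds by
construction, so Lemma~\ref{lem-upper} gives (a).

A continuous semialgebraic $f$ is computable from its definition. For such $f$,
(c) is a sentence about the real field, and so is each instance of (c) with an
integer $\lambda$. These sentences are decidable~\cite{Tarski}, and (c) holds
for $t=N$ and $\lambda=2$. So we can find the least $t$, then a $\lambda$, and
then the rule.
\end{proof}

The next proof is a real analogue of the Nisan--Smolensky argument that a
certificate meets every monomial of maximal degree (see~\cite{BdW}).

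\begin{corollary}\label{cor-poly}
A polynomial map with rational coefficients and degree $\delta\ge1$ has thread
number at most $\delta$, whatever its number of variables.
\end{corollary}
\begin{proof}
Given $B=B(c,d)$, take a component with the largest oscillation on $B$. Write
it as $\sum_\alpha h_\alpha v^\alpha$ in the variables $v_i=(x_i-c_i)/d_i$. Let
$\nu$ be the number of monomials of degree at most $\delta$. Choose
$\alpha\ne0$ of degree at most $\delta$ maximizing
$(2\nu)^{|\alpha|}|h_\alpha|$, and let $S$ be its support. Then $|S|\le\delta$
and $\osc_fB\le(2\nu)^\delta|h_\alpha|$.

Fix the variables outside $S$ at any values in $I$. The other monomials that
now contribute to $v^\alpha$ have higher degree, so each contributes at most
$|h_\alpha|/(2\nu)$. The new coefficient of $v^\alpha$ is therefore at least
$|h_\alpha|/2$ in absolute value. Oscillation on $I^N$ is a norm on the
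finite-dimensional space of polynomials of degree at most $\delta$ modulo
constants. So the oscillation on each such slice of $B$ is at least a fixed
multiple of $|h_\alpha|$. The slice through $x$ lies in $B(x,2d_S)$, and (c)
follows.
\end{proof}

\section{Matrix inversion}
\label{sec-inv}

We write $E$ for a unit matrix and $e_i$ for a unit vector. For $1\le k\le n$
let $\inv_{n,k}$ map a non-singular $n\times n$ matrix to the first $k$ columns
of its inverse. In this section $f=\inv_{n,n}$.

For a non-singular $A\in I^{n\times n}$ put $X=A^{-1}$ and
\[
\alpha_i=\max_l|X_{li}|,\qquad\beta_j=\max_m|X_{jm}| .
\]
Since $AX=XA=E$, all $\alpha_i$ and $\beta_j$ are at least $1/n$. We show that
every algorithm needs the entry $A_{ij}$ to precision about
$\varepsilon/(\alpha_i\beta_j)$, and that a sequential program can find these
precisions without going much beyond them.

\begin{theorem}[Sequential inversion]\label{thm-inv}
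$\theta(\inv_{n,n})=1$. More precisely:
\begin{itemize}
\item[(a)] $\osc_fB(A,r)\ge r_{ij}\alpha_i\beta_j$ for all $r$, $i$, $j$.
\item[(b)] For $\varepsilon\le1/n$, a sequential program computes $A^{-1}$ to
accuracy $\varepsilon$ and requests $A_{ij}$ only at levels below
\[
\log_2(\alpha_i\beta_j/\varepsilon)+2\log_2n+6 .
\]
It performs at most $1+2n\log_2(n\|X\|)$ Gaussian eliminations on rational
matrices. At these accuracies it is optimal with margin $8n$.
\item[(c)] A program with $t$ threads that is optimal for all small
$\varepsilon$ has margin at least $n/\sqrt{8t}$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) By the Sherman--Morrison formula,
\[
\|(A+\tau e_ie_j^{T})^{-1}-X\|=\frac{|\tau|\,\alpha_i\beta_j}{|1+\tau X_{ji}|}.
\]
Choose the sign of $\tau$ so that $\tau X_{ji}\le0$, and let $|\tau|$ grow from
$0$ to $r_{ij}$. Either the denominator tends to $0$ and the oscillation is
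infinite, or it stays in $(0,1]$.

(b) The program maintains numbers $u_i,v_j$, all initially $1/n$. In each round
it reads approximations $C_{ij}$ of $A_{ij}$ at the levels
$\lceil\log_2(32n^2u_iv_j/\varepsilon)\rceil$. For a row vector $z$ and a
column vector $w$ put $|z|_u=\max_i|z_i|/u_i$ and $|w|_v=\max_j|w_j|/v_j$. The
round performs the first applicable step.
\begin{enumerate}
\item If $C$ is singular, take $z\ne0$ with $zC=0$. If $C$ is non-singular and
$C^{-1}$ has a row $z$ with $|z|_u>4$, take that row. In both cases double one
$u_i$ at which $|z|_u$ is attained.
\item If $C^{-1}$ has a column $w$ with $|w|_v>4$, double one $v_j$ at which
$|w|_v$ is attained.
\item Return $C^{-1}$.
\end{enumerate}

We claim that $u_i\le\alpha_i$ and $v_j\le\beta_j$ throughout. Let $F=A-C$, so
that $|F_{ij}|\le\varepsilon/(32n^2u_iv_j)$. Since
$\varepsilon\le1/n\le u_i,v_j$, all vectors $z,w$ satisfy
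\begin{equation}\label{eq-res}
|(zFX)_i|\le|z|_u\,\alpha_i/32,\qquad|(XFw)_j|\le|w|_v\,\beta_j/32 .
\end{equation}
In step 1, either $zC=0$, or $zC$ is a unit vector and $|z|_u>4$. In both cases
$|(zCX)_i|\le|z|_u\alpha_i/4$. From $z=zCX+zFX$ we get
\[
|z|_u\,u_i=|z_i|\le\big(\tfrac14+\tfrac1{32}\big)|z|_u\,\alpha_i ,
\]
so $2u_i\le\alpha_i$. Step 2 is symmetric, using $w=XCw+XFw$. This proves the
claim, and with it the bounds on the levels and on the number of rounds.

In step 3, the matrix $Z=C^{-1}$ satisfies $|Z_{li}|\le4u_i$ and
$|Z_{jm}|\le4v_j$. From $X=Z-XFZ$ and (\ref{eq-res}) we get
$\beta_j\le4v_j+\beta_j/8$, hence $\beta_j\le8v_j$. From $Z-X=ZFX$ we then get
\[
\|Z-X\|\le\sum_{i,j}4u_i\cdot\frac{\varepsilon}{32n^2u_iv_j}\cdot8v_j
=\varepsilon .
\]

If $r$ is sufficient for the margin $8n$, then
$r_{ij}\le\varepsilon/(64n^2\alpha_i\beta_j)$ by (a), so all requests are
answered. For $\varepsilon>1/n$, run the same steps with $1/n$ in place of
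$\varepsilon$. By (a), the margin $8n^2$ then covers all accuracies. Hence
$\theta(f)=1$.

(c) Let $A$ have $1/2$ on the diagonal, $-1/2$ directly above it, and $0$
elsewhere. Then $X$ is upper triangular, with entries $2$ on and above the
diagonal. The derivatives $\partial X_{lm}/\partial A_{ij}=-X_{li}X_{jm}$ are
at most $4$ in absolute value, and for $(l,m)=(1,n)$ they all equal $-4$.

Take the state with centre $A$ whose radii all equal the power of two
$\rho\in(\varepsilon/(2n^2),\varepsilon/n^2]$, and let $\varepsilon\to0$. Adding
$\rho$ or $-\rho$ to all entries gives two candidates whose inverses differ by
at least $(8-o(1))n^2\rho>2\varepsilon$. By Lemma~\ref{lem-lower} there is a
witness set $S$ with $|S|\le t$. Letting the radii outside $S$ tend to $0$, as
in Theorem~\ref{thm-char}, gives
\[
\varepsilon/\Lambda\le\osc_fB(A,\Lambda d_S)
\le(8+o(1))\,\Lambda t\,\varepsilon/n^2 . \qedhere
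\]
\end{proof}

\emph{Remark.} Let $\varepsilon\le1/n$, and run any correct inversion algorithm
on approximations whose errors are at most half the permitted ones. By (a) and
(\ref{eq-any}), every run must read $A_{ij}$ to level at least
$\log_2(\alpha_i\beta_j/\varepsilon)-2$. Compared with the program in (b),
concurrent pivoting can therefore save fewer than $2\log_2n+8$ bits on any
entry. By (c), the margin $8n$ is best possible for sequential programs, up to
a constant factor.

\section{Linear systems}
\label{sec-sys}

For non-singular $A$, let $\solve_n(A,b)=A^{-1}b$ and let $\sign_n(A)$ be the
sign of $\det A$. Let $\det_n$ be the determinant, as a total function.

Every point whose matrix $A$ is singular is a pole of $\solve_n$, $\inv_{n,k}$
and $\sign_n$. Indeed, let $Av=0$ with $v\ne0$. Given $b'\ne0$, choose a
non-singular $G$ with $Gv=b'$. For small $\tau\ne0$ the matrix $A+\tau G$ is
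non-singular and $(A+\tau G)^{-1}b'=v/\tau$. Take $b'$ near $b$ for $\solve_n$,
and $b'=e_1$ for $\inv_{n,k}$. For $\sign_n$, note that $\det A=0$ is the
average of the determinant over the vertices of any box with centre $A$ and
positive radii. These values are not all $0$, so both signs occur.

\subsection{Lower bounds}

\begin{lemma}\label{lem-cycle}
$\theta(\inv_{n,k})\ge n-k+1$, and $\solve_n$, $\sign_n$ and $\det_n$ have
thread number at least $n$.
\end{lemma}
\begin{proof}
Fix a margin $\Lambda$ and any $\varepsilon\le1/4$. We may assume $k<n$. For
$\zeta>0$ and $z=(z_k,\dots,z_n)$, let $A(z)$ be the unit matrix with the
following changes: the entry $(k,k)$ is $\zeta$, the entry $(i,i+1)$ is $-z_i$
for $k\le i<n$, and the entry $(n,k)$ is $-z_n$. Then
$\det A(z)=\zeta-z_k\cdots z_n$. The first $k-1$ columns of the inverse are
unit vectors. Its $k$-th column $w$ has $w_i=0$ for $i<k$, and
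\[
w_k=\frac1{\zeta-z_k\cdots z_n},\qquad w_i=z_i\cdots z_n\,w_k\quad(i>k).
\]

Choose a power of two $\kappa$ with $2\Lambda^n\kappa<\varepsilon/\Lambda$, and
let $\zeta=\kappa/2$. Consider the state with centre $A(0)$, radius $1$ at
$z_k,\dots,z_{n-1}$, radius $\kappa\zeta$ at $z_n$, and a very small radius
$\rho$ at all other entries. For the candidates $A(0)$ and
$A(1,\dots,1,\kappa\zeta)$, the values of $w_k$ differ by more than
$\kappa/\zeta=2$. So Lemma~\ref{lem-lower} applies.

For $k\le j\le n$, obtain $r$ from the radii of the state by lowering the
radius at $z_j$ to $\rho$. For $\rho=0$, the box $B(A(0),\Lambda r)$ would
consist of matrices $A(z)$ with $z_j=0$. These are non-singular, with
$w_k=1/\zeta$ and $|w_i|\le\Lambda^n\kappa$ for $i>k$. The oscillation on this
box is less than $\varepsilon/\Lambda$. By compactness, $r$ is sufficient for
$(A(0),\varepsilon)$ once $\rho>0$ is small enough. Since $r$ lowers only one
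radius, every witness set contains the position of $z_j$. There are $n-k+1$
such positions.

For $\solve_n$, take $k=1$ and $b=e_1$, with radius $\rho$ at the entries of
$b$. For $\sign_n$ and $\det_n$, take $k=1$, $\zeta=1/2$ and radius $1$ at all
$z_i$. Then $A(0)$ and $A(1,\dots,1)$ have determinants $1/2$ and $-1/2$, while
the determinant is constant as soon as one $z_j$ is $0$. The same argument
applies.
\end{proof}

\subsection{Leading terms}

Theorem~\ref{thm-char} does not apply to functions with poles, so we construct
rules directly. Let $g$ be a polynomial in at most $N$ variables that is affine
in each of them, and let $B=B(c,d)$ have positive radii. Write
$g=\sum_Jg_Jv^J$, where $v^J=\prod_{i\in J}v_i$ and $v_i=(x_i-c_i)/d_i$. Thus
\begin{equation}\label{eq-coeff}
g_J=\partial^Jg(c)\prod_{i\in J}d_i .
\end{equation}
Fix $\Gamma\ge1$ and $K\ge8\Gamma N$. Let $B^S$ be the box obtained from $B$ by
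multiplying the radii in $S$ by $K^2$. The \emph{corners over} $x\in B$ are the
points that agree with $x$ outside $S$ and have $v_i=\pm K^2$ for $i\in S$.

\begin{lemma}\label{lem-lead}
Let $T>0$ and suppose that
\begin{equation}\label{eq-lead}
K^{|J|+|S|}\,|g_J|\le\Gamma^{|J\triangle S|}\,T\quad\text{for all }J.
\end{equation}
Then $|g-g_Sv^S|\le T/4$ and $|g|\le\frac54T$ on $B^S$.
\end{lemma}
\begin{proof}
On $B^S$ we have $|v^J|\le K^{2|J\cap S|}$, hence
$|g_Jv^J|\le(\Gamma/K)^{|J\triangle S|}T$. The term $J=S$ is at most $T$. The
others add up to at most $((1+\Gamma/K)^N-1)T\le(e^{1/8}-1)T\le T/4$.
\end{proof}

We say that $S$ \emph{leads $g$ with size $T$} if (\ref{eq-lead}) holds, with
equality for $J=S$. Then $|g|\ge\frac34T$ at all corners. If $S\ne\emptyset$,
then $g$ takes both signs at the corners over each $x\in B$. If $S=\emptyset$,
then $T=|g(c)|$ and $\frac34\le g/g(c)\le\frac54$ on $B$.

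For determinants, a leading set can be found in polynomial time. The next lemma
is a form of the exchange argument of~\cite{BLPST}, which we prove with the
constants we need.

\begin{lemma}\label{lem-exchange}
Let finite sets $V_1,\dots,V_n\subseteq\QQ^n$ and a non-singular matrix with
$i$-th row in $V_i$ be given. In polynomial time one can find another such
matrix for which replacing any $j$ rows, each within its set, multiplies the
absolute value of the determinant by at most $(8n^3)^j$.
\end{lemma}
\begin{proof}
Use the current rows as a basis. Let $\gamma_{ij}$ be the largest absolute
value of the $j$-th coordinate of a vector in $V_i$. The weight of a closed
walk on $\{1,\dots,n\}$ is the product of the $\gamma_{ij}$ along it. Call a
closed walk of length $s\le n$ \emph{heavy} if its weight exceeds $(8s^2)^s$.
Replacing $j$ rows multiplies the determinant by a principal minor of order $j$
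whose entries are bounded by the $\gamma$'s. If there is no heavy walk, the
Leibniz formula bounds this minor by $j!\,(8n^2)^j$, and we are done.

Otherwise find a shortest heavy walk by dynamic programming. It is a cycle,
since else it would split into two closed walks, one of them heavy. Let its
length be $s$ and its weight $\rho^s$, so that $\rho>8s^2$. For each of its
edges $(i,j)$, replace row $i$ by a vector attaining $\gamma_{ij}$. This
multiplies the determinant by $\det H$, where $H$ is the $s\times s$ matrix of
coordinates on the cycle.

Conjugation by a diagonal matrix changes neither $\det H$ nor products along
cycles. So we may assume that the entries of $H$ along our cycle have absolute
value $\rho$. The other entries of a row are chords or loops that close cycles
of lengths $a=1,\dots,s-1$. These cycles are not heavy, so the entries are at
most
\[
(8a^2)^a/\rho^{a-1}\le\rho\,(a/s)^{2a}\le\rho/(1+s-a)^2 ,
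\]
by Bernoulli's inequality. Their sum is less than $\frac34\rho$. After a signed
permutation of the columns, all eigenvalues of $H$ therefore have absolute
value at least $\rho/4$. Hence $|\det H|\ge(\rho/4)^s\ge2$. All determinants
that occur are nonzero rationals of polynomial length, so there are only
polynomially many such steps.
\end{proof}

Let $g$ be a determinant of order at most $n+1$ whose entries are constants or
distinct variables. If $J$ contains two entries of one row, then $g_J=0$.
Otherwise $K^{|J|}g_J$ is the determinant of the matrix at the centre $c$, with
row $i$ replaced by $Kd_{ij}e_j^T$ for each $(i,j)\in J$. Given one $J$ with
$g_J\ne0$, Lemma~\ref{lem-exchange} therefore finds a set that leads $g$ for
$\Gamma=8(n+1)^3$.

\subsection{Solving a system}

In running times we represent rationals in binary, assume that an approximation
at level $\ell$ has $O(\ell+1)$ bits, and do not count the time spent waiting
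for approximations.

\begin{theorem}[Linear systems]\label{thm-solve}
$\theta(\solve_n)=\theta(\sign_n)=\theta(\det_n)=n$. The formula
$\Opt_{n,\Lambda}(\solve_n)$ is provable for a margin $\Lambda$ polynomial in
$n$. It is realized by a program whose running time is polynomial in $n$,
$\log(1/\varepsilon)$ and $|\log|\det A||$.
\end{theorem}
\begin{proof}
The lower bounds are Lemma~\ref{lem-cycle}, and the upper bound for $\det_n$
follows from Corollary~\ref{cor-poly}. We give an $n$-rule for $\solve_n$. Put
$N=n(n+1)$, $\Gamma=8(n+1)^3$, $K=8\Gamma N$ and $\lambda=2K^4$. For a state
$(\varepsilon,c,d)$ let $B=B(c,d)$ and $B_+=B(c,K^2d)$. The corners over a
candidate $x$, whether formed for $B$ or for $B_+$, lie in $B(x,\lambda d_S)$.

\emph{Step 1.} Find a set $S$ that leads $q=\det$ on $B_+$, starting from the
diagonal. It has at most one entry in each row. If $S\ne\emptyset$, return it.
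In this case $q$ changes sign on $B(x,\lambda d_S)$ for every candidate $x$, so
that slice contains a pole.

\emph{Step 2.} Otherwise $\frac34\le q/q_0\le\frac54$ on $B_+$, where
$q_0=q(c)$. So the solution $w$ is defined throughout $B_+$. Let $w^0=w(c)$ and
\[
h_l\ =\ \frac{q}{q_0}\,(w_l-w_l^0)\ =\
-\frac1{q_0}\det\begin{pmatrix}A&b\\ e_l^T&w_l^0\end{pmatrix}.
\]
For each $l$ find a set that leads $h_l$ on $B$, starting from a matching of
the first $n$ rows with the columns other than $l$. Choose the $l$ with the
largest size $T$, and let $S$ be its set. By Lemma~\ref{lem-lead},
$\|w-w^0\|\le\frac43\cdot\frac54T\le2T$ on $B$. If $2T\le\varepsilon$, return
$w^0$. Otherwise return $S$. It has at most $n$ elements, and it is nonempty
because $h_l(c)=0$. Over each candidate there are two corners at which
$w_l-w_l^0$ has opposite signs and absolute value at least
$\frac45\cdot\frac34T$. The oscillation on the slice thus exceeds
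$\varepsilon/2$.

By Lemma~\ref{lem-crit}, both steps return witness sets for the margin
$2\lambda$. To verify (ii), let $A$ be the matrix of a candidate. In Step 1,
the size satisfies, by (\ref{eq-coeff}),
\[
\tfrac45|\det A|\le T=K^{4|S|}\,|\partial^Sq(c)|\prod_{s\in S}d_s ,
\]
and $|\partial^Sq(c)|\le n!$. In Step 2,
\[
\varepsilon/2<T=K^{2|S|}\,|\partial^Sh_l(c)|\prod_{s\in S}d_s .
\]
Here $|\partial^Sh_l(c)|\le(2n)^{O(n)}/q_0^2$ by Cramer's rule, and
$|q_0|\ge\frac45|\det A|$. All radii are at most $1$, so each is at least the
product. Hence (ii) holds with
\[
\eta=(2n)^{-O(n)}\,\varepsilon\,(\det A)^2 .
\]
Lemma~\ref{lem-upper} now gives provability and a polynomial bound on the
number of races and on the levels. Each application of the rule takes
polynomial time by Lemma~\ref{lem-exchange}.

For $\sign_n$, use Step 1 and return the sign of $q_0$ if $S=\emptyset$.
\end{proof}

\subsection{Columns of the inverse}

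The last theorem connects the two previous ones. Each further column of the
inverse that is requested saves one thread.

\begin{theorem}[Columns of the inverse]\label{thm-cols}
For $1\le k\le n$,
\[
\theta(\inv_{n,k})=n-k+1 .
\]
The formula $\Opt_{n-k+1,\Lambda}(\inv_{n,k})$ is provable for a margin
$\Lambda=O(n^8)$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem-upper} and~\ref{lem-cycle} it suffices to give a rule. Its
witness sets will contain at most one entry from each of the last $n-k$ rows,
and at most one entry from the first $k$ rows together.

Put $\Gamma=1$, $K=8n^2$, $\mu=100n^2$ and $\lambda=2K^4$. For a finite family
of polynomials, not all zero and affine in each variable, a \emph{leading pair}
$(h,S)$ on a box is one that maximizes $K^{|S|}|h_S|$. Then $S$ leads $h$ with
size $T=K^{2|S|}|h_S|$, and all members of the family satisfy (\ref{eq-lead})
for this $S$ and $T$.

Let $(\varepsilon,c,d)$ be a state. Split matrices into an upper block $U$ of
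$k$ rows and a lower block $L$. Let $G$ be the upper block of a matrix in
$B(c,d)$ that maximizes $|\det|$. It can be chosen at a vertex, and hence
computed. As polynomials in $L$, let $q=\det\binom GL$, and let $P$ consist of
the first $k$ columns of the adjugate of $\binom GL$. These polynomials are
affine in each row of $L$, so every leading set below has at most $n-k$
elements. Let $B$ and $B_+$ be the boxes of lower blocks of $B(c,d)$ and
$B(c,K^2d)$.

The letter $U$ will range over the upper blocks of $B(c,d)$. So $\|U\|\le2$,
and $F=U-G$ satisfies $|F_{ij}|\le2d_{ij}$. We have
\begin{equation}\label{eq-block}
LP=0,\qquad UP=qE+FP,\qquad
\det\tbinom UL=q\,\det(E+FP/q)\ \text{ if }q\ne0 .
\end{equation}
Write $Y=\inv_{n,k}\binom UL$ when this is defined. If $Ly=0$, then $YUy=y$.

We need one estimate twice. Fix an entry $(i,j)$ with $i\le k$. Obtain $U^\pm$
from the upper block of a candidate by setting this entry to
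$c_{ij}\pm d_{ij}$. Suppose that both matrices $\binom{U^\pm}L$ are
non-singular, with values $Y^\pm$, and let $Ly=0$. Then
$(Y^--Y^+)U^-y=2d_{ij}y_j\,Y^+e_i$, so
\begin{equation}\label{eq-two}
n\,\|Y^--Y^+\|\,\|U^-y\|\ \ge\ 2d_{ij}|y_j|\,\|Y^+e_i\| .
\end{equation}
In each case below, corners are taken over the lower block of an arbitrary
candidate. The matrices we exhibit lie in the slice through that candidate
which Lemma~\ref{lem-crit} considers for the returned set.

\medskip
\emph{Step 1.} Take a leading pair $(h,S)$ on $B_+$, with size $T$, of the
family
\[
q,\qquad 20\mu\,d_{ij}P_{jm}\quad(i,m\le k,\ j\le n).
\]
On $B_+^S$, Lemma~\ref{lem-lead} gives $|q|\le\frac54T$ and
$\|FP\|\le T/(800n)$.

\emph{Case 1: $h=20\mu\,d_{ij}P_{jm}$.} Return $S\cup\{(i,j)\}$. Let $L$ be a
corner and $y=P(L)e_m$. If one of $\binom{U^\pm}L$ is singular, we have a pole.
Otherwise $d_{ij}|y_j|\ge3T/(80\mu)$, and $\|U^-y\|\le\frac32T$ by
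(\ref{eq-block}). Also $\|Y^+e_i\|\ge1/(2n)$, since $U^+Y^+=E$. So
(\ref{eq-two}) gives $\|Y^--Y^+\|\ge1/(40\mu n^2)\ge\varepsilon/\lambda$.

\emph{Case 2: $h=q$ and $S\ne\emptyset$.} Return $S$. At the corners,
$\|FP/q\|\le1/(600n)$, hence $\det(E+FP/q)>0$. By (\ref{eq-block}),
$\det\binom UL$ takes both signs at the corners, where $U$ is the upper block
of the candidate. So the slice contains a pole.

In the remaining case $h=q$ and $S=\emptyset$. Then $T=|q_0|$, where $q_0$ is
the value of $q$ at the centre. Put $V=P/q$. On $B_+$ we have
\begin{equation}\label{eq-regular}
\tfrac34\le q/q_0\le\tfrac54,\qquad
\mu\,d_{ij}|P_{jm}|\le|q_0|/16,\qquad
\|FV\|\le1/(600n).
\end{equation}
Hence $\binom UL$ is non-singular for all $L\in B_+$, and $Y(E+FV)=V$. Let
$V_0$ be the value of $V$ at the centre, and $a_i=\|V_0e_i\|>0$.

\medskip
\emph{Step 2.} Take a new leading pair $(h,S)$, now on $B$ and with size $T$,
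of the family
\[
(P-qV_0)_{lm}/q_0,\qquad \mu\,a_id_{ij}P_{jm}/q_0
\qquad(i,m\le k,\ j,l\le n).
\]
On $B^S\subseteq B_+$, Lemma~\ref{lem-lead} gives $\|V-V_0\|\le\frac53T$ and
$a_id_{ij}|V_{jm}|\le\frac53T/\mu$. The second bound implies
$\|V_0FV\|\le T/30$. From $Y-V=-V_0FV-(Y-V_0)FV$ we obtain
\[
\|Y-V\|\le\frac T{30}+\frac{\|Y-V\|+\frac53T}{600}.
\]
Therefore, for all $U$ and all $L\in B^S$,
\begin{equation}\label{eq-close}
\|Y-V\|\le T/20,\qquad\|Y-V_0\|\le2T .
\end{equation}
If $2T\le\varepsilon$, return $V_0$. Otherwise there are two cases.

\emph{Case 3: $h=(P-qV_0)_{lm}/q_0$.} Return $S$, which is nonempty because $h$
vanishes at the centre. At two corners, $(V-V_0)_{lm}$ has opposite signs and
absolute value at least $\frac35T$. By (\ref{eq-close}), with $U$ the upper
block of the candidate, the two values of $Y_{lm}$ differ by at least
$T>\varepsilon/2$.

\emph{Case 4: $h=\mu\,a_id_{ij}P_{jm}/q_0$.} Return $S\cup\{(i,j)\}$. Let $L$
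be a corner and $y=V(L)e_m$. Then $a_id_{ij}|y_j|\ge\frac35T/\mu$. By
(\ref{eq-regular}) we have $\|U^-y\|\le2$ and $\frac34T\le|h(L)|\le a_i/16$. So
(\ref{eq-close}) gives $\|Y^+e_i\|\ge a_i-2T\ge\frac56a_i$. Now (\ref{eq-two})
yields $\|Y^--Y^+\|\ge T/(2n\mu)\ge\varepsilon/\lambda$.

\medskip
By Lemma~\ref{lem-crit}, all four cases return witness sets for the margin
$2\lambda=O(n^8)$. It remains to verify (ii). Let $A$ be a candidate. By the
choice of $G$ we have $|\det A|\le\max_B|q|$. So the size in Step 1 is at least
$\frac45|\det A|$, and so is $|q_0|$ if Step 2 is reached. When Step 2 returns
a set, its size exceeds $\varepsilon/2$. On the other hand, by
(\ref{eq-coeff}), the size is the product of the radii in the returned set
times a factor that is at most $(2n)^{O(n)}$ in Step 1 and at most
$(2n)^{O(n)}/q_0^2$ in Step 2. As before, (ii) holds with
$\eta=(2n)^{-O(n)}\varepsilon(\det A)^2$.
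\end{proof}

\section{Conclusion}

Restriction and uniform quantification allow $\CFP$ to state that a program
does not depend on approximations that it could do without. With respect to
this specification, concurrency is necessary for exact linear algebra, and the
operators $\Set_t^*$ form a strict hierarchy. The amount needed depends on how
much output is requested. For the whole inverse there is essentially one
cheapest way of knowing the matrix well enough, and it can be found
sequentially. For one linear system there may be $n$ incomparable ways, and
they have to be pursued together.

The results have limits. The lower bounds concern the races of $\CFP$, in which
every sequence of winners must lead to a result. They do not cover programs
that interrupt requests by time-outs and rely on the scheduler for termination.
Nor does Theorem~\ref{thm-inv} exclude a speed-up from evaluating necessary
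requests in parallel. The upper bounds for $\inv_{n,k}$ use the bound on the
entries, and we have not shown that the rule of Theorem~\ref{thm-cols} can be
computed in polynomial time. The programs have not been implemented.

It would be interesting to extend Theorem~\ref{thm-char} to all partial
semialgebraic functions. Small witness sets remain necessary there, by
Lemma~\ref{lem-lower}. The difficulty is to choose them so that every sequence
of races ends.

\begin{thebibliography}{99}

\bibitem{BSST} U.~Berger, M.~Seisenberger, D.~Spreen and H.~Tsuiki, Concurrent
Gaussian elimination, arXiv:2305.10125 (2023).

\bibitem{CFP} U.~Berger and H.~Tsuiki, Extracting total Amb programs from
proofs, arXiv:2307.12454. Conference version in \emph{ESOP 2022}.

\bibitem{EHS} M.~Escard\'o, M.~Hofmann and T.~Streicher, On the non-sequential
nature of the interval-domain model of real-number computation,
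\emph{Math. Structures Comput. Sci.} \textbf{14}, 803--814 (2004).

\bibitem{FLN} R.~Fagin, A.~Lotem and M.~Naor, Optimal aggregation algorithms
for middleware, \emph{J. Comput. System Sci.} \textbf{66}, 614--656 (2003).

\bibitem{BHKR} R.~Bruce, M.~Hoffmann, D.~Krizanc and R.~Raman, Efficient update
strategies for geometric computing with uncertainty,
\emph{Theory Comput. Syst.} \textbf{38}, 411--423 (2005).

\bibitem{EHL} T.~Erlebach, M.~Hoffmann and M.~S. de~Lima, Round-competitive
algorithms for uncertainty problems with parallel queries, arXiv:2101.05032
(2021).

\bibitem{KP} G.~Kahn and G.~D. Plotkin, Concrete domains,
\emph{Theoret. Comput. Sci.} \textbf{121}, 187--277 (1993).

\bibitem{YD} C.~Yap and T.~Dub\'e, The exact computation paradigm. In
\emph{Computing in Euclidean Geometry}, 2nd edn., World Scientific (1995).

\bibitem{vdH} J.~van~der Hoeven, Computations with effective real numbers,
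\emph{Theoret. Comput. Sci.} \textbf{351}, 52--60 (2006).

\bibitem{HTZ} J.~Hyun, H.~Thies and M.~Ziegler, Algorithmic cost in ``Exact
Real Computation'', arXiv:2608.23603 (2026).

\bibitem{BLPST} A.~Brown, A.~Laddha, M.~Pittu, M.~Singh and P.~Tetali,
Determinant maximization via matroid intersection algorithms,
arXiv:2207.04318 (2022).

\bibitem{Rump} S.~M. Rump, Ill-conditioned matrices are componentwise near to
singularity, \emph{SIAM Rev.} \textbf{41}, 102--112 (1999).

\bibitem{IFP} U.~Berger and H.~Tsuiki, Intuitionistic fixed point logic,
\emph{Ann. Pure Appl. Logic} \textbf{172}, 102903 (2021).

\bibitem{Plotkin} G.~D. Plotkin, LCF considered as a programming language,
\emph{Theoret. Comput. Sci.} \textbf{5}, 223--255 (1977).

\bibitem{Mat} Yu.~V. Matiyasevich, \emph{Hilbert's Tenth Problem}, MIT Press
(1993).

\bibitem{Tarski} A.~Tarski, \emph{A Decision Method for Elementary Algebra and
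Geometry}, University of California Press (1951).

\bibitem{BdW} H.~Buhrman and R.~de~Wolf, Complexity measures and decision tree
complexity: a survey, \emph{Theoret. Comput. Sci.} \textbf{288}, 21--43 (2002).

\end{thebibliography}

\end{document}
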